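# Draining a Price Window Without Watching the Price

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much an agent must know about prices to exhaust the reserves of a stablecoin that mints and redeems at fixed dollar prices. Molinet and Filos-Ratsikas showed that narrow price windows fail against a speculator who earns a constant fraction of the omniscient profit. We determine how far the speculator's information can be reduced when the backing coin's price is bounded away from zero and infinity and orders are fractions of balances.

Without fees, a single agent can force depletion on every non-convergent price sequence if and only if it learns prices with bounded delay. With delay $\ell\to\infty$, the best guaranteed log-return per log-price drop of fixed size $h$ is $(1+o(1))\,(\pi h/(4\ln \ell))^2$. If the $N$th such drop is promised by time $T_N$, an agent that never sees a price can be sure to exhaust reserves of any size exactly when $\sum_N 1/\ln^2 T_N$ diverges. With any positive fee, the original threshold fails already at delay one: for i.i.d. prices, the critical ratio of mint price to redeem price becomes $\mathbb E[p]\,\mathbb E[1/p]$.

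## 1 Introduction

A backed stablecoin holds its value through an issuer's standing offer to mint it for $\alpha\ge1$ dollars' worth of a backing coin and to redeem it for $\beta\le 1$ dollars' worth. Molinet and Filos-Ratsikas [2026] call this a *price window*. They show that a speculator can exhaust the reserves whenever the window is narrower than the long-run range of the backing coin's price. In particular, a window without fees fails on every bounded price sequence that does not converge.

Their speculator is *sensitive*: on every sequence and at every time, it has earned a fixed fraction of what an omniscient trader would have. They also suggest informally that the effects of agents who do not time their trades average out. This leaves open whether depletion is caused by the speculator's skill or by the window itself.

A speculator who sees the current price can use the classical upcrossing strategy, minting above one level and redeeming below another [Doob, 1953]. We therefore study agents who see prices late, or never.

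### 1.1 Our Contributions

Our agents give instructions such as "redeem half of this account." An agent is *$\ell$-delayed* if its instructions use only prices at least $\ell$ steps old, and *blind* if they are all fixed in advance. Our main result gives matching upper and lower bounds on what such agents can guarantee.

**Informal Theorem 1.** *Suppose there are no fees and the log-price stays in an interval of fixed length. For fixed $h$ and large $\ell$, an $\ell$-delayed agent can guarantee a log-return of*

$$(1+o(1))\left(\frac{\pi h}{4\ln\ell}\right)^2$$

*for each drop of size $h$ in the log-price, and no $\ell$-delayed agent can guarantee more. The same value is optimal for blind agents when there is on average at least one drop per $\ell$ steps.*

In Section 3 we derive two exact limits on strengthening the fee-free impossibility result for bounded prices. It survives every bounded delay and no unbounded delay. It survives complete blindness exactly when drops are frequent enough to pass a series test, for which about $\ln^2T$ drops by each time $T$ suffice.

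Section 4 treats positive fees. For bounded i.i.d. prices, a blind agent almost surely drains the window if $\alpha/\beta<\mathbb E[p]\,\mathbb E[1/p]$. Otherwise, even a 1-delayed agent succeeds with probability at most its initial share of the backing coins. So with fees, the original threshold cannot be extended to any positive delay.

### 1.2 Related Work

The closest work is [Molinet and Filos-Ratsikas, 2026, Theorem 3.1], whose mechanism we adopt. Other theoretical work treats different designs, such as collateralized debt [Klages-Mundt and Minca, 2022] or a bank that mints but does not redeem [Chepurnoy et al., 2026].

It is well known that mechanical rebalancing profits from volatility. Dempster et al. [2007] prove exponential growth in stationary markets, including under sufficiently small transaction costs. Pal and Wong [2016, Proposition 3.5] give a pathwise result, which in our setting applies when the squared one-step changes in the log-price have infinite sum. Our identity (1) is a special case of their decomposition. Their condition misses slow oscillations: if the log-price falls and recovers linearly over $\ell$ steps, rebalancing at every step earns at most $h^2/(2\ell)$.

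The switching portfolios of Singer [1997] are blind in our sense, and we borrow the view of such an agent as a mixture of fixed schedules. Their guarantee loses order $\ln\ell$ per switch, so it says nothing about drops of bounded size when $\ell$ is large. Ekren et al. [2015] optimize rebalancing frequencies within a diffusion model. We know of no earlier work that determines the worst-case return per drop under delayed or absent price information.

Our analytic tools are classical. The lower bound uses Hilbert's kernel, as do standard proofs that the $\log^2$ factor in the Rademacher–Menshov theorem is necessary [Kashin and Saakyan, 1989]. Lemma 2 is a discrete form of the identity linking the Hilbert transform to the $H^{1/2}$ energy. The gain from $\mathbb E[p]\,\mathbb E[1/p]>1$ is Siegel's paradox [Siegel, 1972].

## 2 The Model

At timesteps $t=1,2,\ldots$ the backing coin has an exogenous dollar price $p_t>0$. We write $x_t=\ln p_t$. A sequence has *spread at most $B$* if $|x_s-x_t|\le B$ for all $s,t$, and is *bounded* if this holds for some $B$.

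The mechanism mints a stablecoin for $\alpha/p_t$ backing coins and redeems one for $\beta/p_t$, where $0<\beta\le1\le\alpha$. It is *fee-free* if $\alpha=\beta=1$. It starts with $R_0>0$ backing coins. A single agent starts with $n_0>0$ backing coins and no stablecoins. After timestep $t$ the agent holds $n_t$ backing coins and $m_t$ stablecoins, and its *wealth* is $W_t=n_t+m_t/p_t$.

Orders within a timestep settle together, so the reserves are *depleted* once $n_t\ge n_0+R_0$. We compute holdings as though every order were honored, which is accurate until depletion.

**Definition 1 (Drops).** A sequence has *$N$ drops of size $h$ by time $T$* if there are times $s_1<t_1\le s_2<t_2\le\cdots\le s_N<t_N\le T$ with $x_{s_r}-x_{t_r}\ge h$ for every $r$.

Without fees, each drop lets an omniscient speculator multiply its coins by at least $e^h$. A bounded non-convergent sequence has infinitely many drops of some size $h>0$.

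### 2.1 Agents and Their Information

An agent keeps countably many accounts, each with a balance in each currency. At each timestep it issues an *instruction*. This divides every balance into fractions and specifies, for each fraction, its destination account and whether it is converted through the mechanism on the way.

**Definition 2 (Information schedule).** An *information schedule* is a nondecreasing function $\iota$ with $\iota(t)\in\{0,\ldots,t\}$. An agent has schedule $\iota$ if its instruction at time $t$ is a measurable function of $p_1,\ldots,p_{\iota(t)}$ alone. It is *$\ell$-delayed* if $\iota(t)=\max\{t-\ell,0\}$, and *blind* if $\iota\equiv0$.

In particular, an agent cannot learn recent prices by inspecting its balances.

### 2.2 Our Scope

Like the original model, ours has no secondary market and no secondary stabilization mechanism. Agents are deterministic and cannot borrow or sell short. Section 3 concerns fee-free windows and bounded sequences. Section 4 allows fees.

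## 3 General Results

### 3.1 Intuition for the Failure Pattern

To *rebalance* an account is to convert half of each of its two balances. This requires no knowledge of the price, and without fees it leaves equal value in the two currencies. Suppose an account worth $V_s$ backing coins is rebalanced at time $s$ and left alone until time $t$. Then $V_t=V_s(1+p_s/p_t)/2$, or equivalently

$$V_t\sqrt{p_t}=V_s\sqrt{p_s}\,\cosh\frac{x_t-x_s}{2}.\tag{1}$$

Thus every price change between rebalancings increases $V\sqrt p$.

Frequent rebalancing earns little from slow movements, and infrequent rebalancing misses brief ones. Our agent therefore divides its money about evenly among the roughly $\ln\ell$ time scales between $1$ and $\ell$. The least profitable price path likewise spreads each drop over these scales, with about $h/\ln\ell$ on each, which produces a logarithmic cusp. Since the gain in (1) is quadratic, we should expect a return of order $(h/\ln\ell)^2$.

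### 3.2 The Cost of Not Watching

For $h>0$ and an integer $\ell\ge3$, put

$$\kappa_\ell=\left(\frac{\pi h}{4\ln\ell}\right)^2 .$$

The following theorems are proved in Appendices B–D.

**Theorem 1.** *Let the window be fee-free. Fix $0<h\le B$ and $0<\delta<1$. The following hold for all $\ell\ge\ell_0(h,B,\delta)$.*

*(a) There is a blind agent, depending only on $\ell$, such that*
$$\ln(W_T/n_0)\ge(1-\delta)\kappa_\ell N-B/2$$
*on every sequence of spread at most $B$ with $N$ drops of size $h$ by a time $T\le\ell N$.*

*(b) There is an $\ell$-delayed agent, depending only on $\ell$, such that*
$$\ln(W_T/n_0)\ge(1-\delta)\kappa_\ell N-B/2-\ln2$$
*on every sequence of spread at most $B$ with $N$ drops of size $h$ by time $T$, however large $T$ is.*

*(c) For every $\ell$-delayed agent, and hence every blind agent, there is a sequence of spread at most $h$ with the following property. For every $N$, it has $N$ drops of size $h$ by time $\ell N$, and*
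$$\ln(W_t/n_0)\le(1+\delta)\kappa_\ell N+h/2\qquad\text{for all }t\le\ell N.$$

The next theorem identifies the information needed to keep the fee-free impossibility result for all bounded sequences.

**Theorem 2.** *Let the window be fee-free, and fix $n_0,R_0>0$ and an information schedule $\iota$. Some agent with schedule $\iota$ depletes the reserves on every bounded non-convergent sequence if and only if $\sup_t\,(t-\iota(t))<\infty$.*

A blind agent therefore needs some promise about how often the price drops. Given integers $2\le T_1\le T_2\le\cdots$, say that a sequence *meets the deadlines* if it has $N$ drops of size $h$ by time $T_N$ for all large $N$.

**Theorem 3.** *Let the window be fee-free and let $h>0$.*

*(a) If $\sum_N1/\ln^2T_N=\infty$, a blind agent depletes the reserves on every bounded sequence that meets the deadlines. One agent works for all $h$, $n_0$, $R_0$ and all such deadlines.*

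*(b) If $\sum_N1/\ln^2T_N<\infty$, then for every blind agent some sequence of spread at most $h$ meets the deadlines and keeps $W_t\le e^hn_0$ forever. On it, reserves $R_0>(e^h-1)n_0$ are never depleted.*

### 3.3 Interpretation

An omniscient speculator needs about $h^{-1}\ln(1+R_0/n_0)$ drops to drain a fee-free window. The agents in Theorem 1 keep a constant fraction of their wealth in backing coins. So for large $\ell$ and large $R_0/n_0$, the best $\ell$-delayed agent needs, in the worst case,

$$(1+o(1))\,\frac{16\ln^2\ell}{\pi^2h^2}\,\ln\Big(1+\frac{R_0}{n_0}\Big)$$

drops. Stale information lengthens the window's life only by a factor of order $\ln^2\ell$, and larger reserves still help only logarithmically.

Theorem 3 shows how little oscillation a blind agent needs. Deadlines growing like $\exp(N^{1/2})$ guarantee depletion, while deadlines growing like $\exp(N^{0.51})$ do not.

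It also shows that untimed trades need not average out. Even if all trading dates are fixed in advance, the *number* of stablecoins bought with a given fraction of a balance rises with the price. That dependence is enough to drain the reserves.

## 4 Case Study: Fees and IID Price Draws

For bounded prices, the threshold of Molinet and Filos-Ratsikas compares $\alpha/\beta$ with $\limsup p_t/\liminf p_t$. An agent that cannot see the current price cannot count on trading only at the extremes, so we use an average. Define the *dispersion* of a sequence as

$$\Gamma=\sup_{k\ge1}\ \limsup_{T\to\infty}\ \frac1T\sum_{t=1}^T\cosh(x_{t+k}-x_t).$$

The next theorem is proved in Appendix E.

**Theorem 4.** *(a) One blind agent depletes the reserves, for all $\alpha,\beta,n_0,R_0$, on every bounded sequence with $\Gamma>\alpha/\beta$. In particular, it does so almost surely if prices are i.i.d., bounded, and satisfy $\mathbb E[p]\,\mathbb E[1/p]>\alpha/\beta$.*

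*(b) If prices are i.i.d., bounded or not, and $\mathbb E[p]\,\mathbb E[1/p]\le\alpha/\beta$, then every 1-delayed agent depletes the reserves with probability at most $n_0/(n_0+R_0)$.*

**Example 1.** Let prices be i.i.d. uniform on $[90,110]$, and let $\alpha=1+\varepsilon$ and $\beta=1-\varepsilon$. The critical fee against a sensitive speculator is $\varepsilon=10\%$. Here $\mathbb E[p]\,\mathbb E[1/p]=5\ln(11/9)$, so the critical fee against delayed or blind agents is about $0.17\%$.

**Example 2.** Fix any $\alpha/\beta>1$ and any $h>\ln(\alpha/\beta)$. Let $p_t=e^h$ with probability $q$ and $p_t=1$ otherwise, independently. The window is almost surely narrower than the long-run price range. However,
$$\mathbb E[p]\,\mathbb E[1/p]=1+2q(1-q)(\cosh h-1)\le\alpha/\beta$$
for small $q>0$. Every 1-delayed agent then fails with probability at least $R_0/(n_0+R_0)$. Thus the original threshold survives a positive delay only when there are no fees.

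## 5 Future Work

**Small fees.** We have not determined the best guaranteed return per drop when the fee is positive and shrinks with $\ell$.

**Unbounded prices.** Our depletion results use bounded spread, in part to pass from $W_t\sqrt{p_t}$ to $W_t$. For an appreciating backing coin, one would have to weigh the frequency of drops against the rate of appreciation.

**Other order types.** Limit orders use the current price and so fall outside our delayed model. In the other direction, a mechanism could lock tendered funds until a later settlement date. This would rule out the fast rebalancing our agents use, and might protect the reserves better than stale information does.

# Appendix

## A Notation and the discrete Hilbert transform

The window is fee-free in Appendices B–D. Constants and $o(1)$ terms may depend on $h$ and $B$. They never depend on the sequence, the agent, $N$ or $T$.

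For $f:\mathbb Z\to\mathbb R$, write $D_kf(t)=f(t+k)-f(t)$, and $\hat f(\theta)=\sum_tf(t)e^{-it\theta}$ for $0<\theta<2\pi$. Norms and inner products are sums over $\mathbb Z$. For finitely supported $\sigma$, put

$$G(\sigma)=\sum_t\sigma_t\,(x_t-x_{t+1}).$$

If $\sigma$ is $\{0,1\}$-valued, this is the log-return from holding stablecoins between $t$ and $t+1$ exactly when $\sigma_t=1$.

We use the following theorem of Riesz [1928]: *convolution on $\mathbb Z$ with the kernel $1/j$, taken as $0$ at $j=0$, is bounded in the $q$-norm for every $1<q<\infty$.* This kernel has Fourier series $-i(\pi-\theta)$, so for $q=2$ the bound is $\pi$.

We also use the shifted transform

$$\mathcal H\sigma(t)=\frac1\pi\sum_s\frac{\sigma_s}{s-t+1/2}.$$

Its kernel $1/(\pi(1/2-j))$ differs from $-1/(\pi j)$ by a summable sequence, so $\mathcal H$ is bounded in the 4-norm. Its Fourier multiplier is $ie^{-i\theta/2}$, so $\mathcal H$ preserves the 2-norm. It commutes with every $D_k$.

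## B Price sequences that yield little profit

**Lemma 1.** *Fix $h>0$. There are $b_0$ and a positive function*
$$\chi(b)=(1+o(1))\frac{\pi^2h^2}{32\ln^2b}\qquad(b\to\infty)$$
*with the following property. Let $I_1,I_2,\ldots$ be disjoint blocks of consecutive timesteps, in increasing order, of lengths $b_i\ge b_0$. Suppose an agent's instructions during each block depend only on prices before that block. Then some sequence with $|x_t|\le h/2$ reaches $h/2$ in each odd-numbered block, reaches $-h/2$ in each even-numbered block, and satisfies*
$$\ln(W_t/n_0)\le\frac h2+\sum_{i:\ \max I_i\le t}\chi(b_i)\qquad\text{for all }t.$$

*Proof.* **A random cusp.** For large $b$, let $w=\lfloor b/\ln^2b\rfloor$. Put $c_0=0$ and $c_j=(1-|j|/w)_+/j$ for $j\ne0$. Choose $a$ so that $a\sum_{j\ge1}c_j=h/2$. Since $\sum_{j\ge1}c_j=\ln w+O(1)$, we have $a=(1+o(1))h/(2\ln b)$.

Draw $\tau$ uniformly from $\{w,\ldots,b-w\}$, a set of size $b'=b-2w+1=(1-o(1))b$. Define $y_0=0$ and $y_t-y_{t+1}=ac_{t-\tau}$. The path $y$ rises monotonically to $h/2$ and falls monotonically to $y_b=0$.

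**Fixed schedules.** Fix $\sigma_0,\ldots,\sigma_{b-1}\in\{0,1\}$, and let
$$Z=\sum_t\sigma_t(y_t-y_{t+1})=a\sum_tc_{t-\tau}\sigma_t .$$
Then $|Z|\le h/2$. Since $c$ is odd,
$$|\mathbb EZ|=\frac a{b'}\Big|\sum_{j=1}^{w-1}c_j\sum_\tau(\sigma_{\tau+j}-\sigma_{\tau-j})\Big|\le\frac a{b'}\sum_{j=1}^{w-1}2jc_j\le\frac{2aw}{b'}=O(a^3).$$

Next, $(1-|j|/w)_+=\int e^{ij\theta}\,d\mu(\theta)$, where $\mu$ is the probability measure given by the Fejér kernel. So $c$ is an average of the kernels $e^{ij\theta}/j$, each of which has the same convolution norms as $1/j$.

Because $\sum_jc_j=0$, we may replace $\sigma$ in the formula for $Z$ by $f=(\sigma-\tfrac12)\mathbf 1_{[0,b)}$. This has $\|f\|_2^2=b/4$ and $\|f\|_3^3=b/8$. Riesz's theorem gives
$$\mathbb EZ^2\le\frac{\pi^2a^2b}{4b'},\qquad\mathbb E|Z|^3=O(a^3).$$
Using $e^z\le1+z+z^2/2+e^{|z|}|z|^3/6$, we obtain
$$\mathbb E\,e^{\pm Z}\le1+\frac{\pi^2a^2b}{8b'}+Ca^3=:e^{\chi(b)}\tag{2}$$
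for both signs and every $\sigma$, with $C$ depending only on $h$. This $\chi$ has the stated asymptotics.

**Arbitrary agents.** Set $x_t=0$ outside the blocks, where wealth does not change, and set $x_0=0$ and $W_0=n_0$. We fill the blocks in order. On the block $(u,u+b]$, let $x_{u+i}=\pm y_i$, with the sign given by the block's parity.

The instructions in this block are already determined. Pick a balance at time $u$ with probability proportional to its value, and follow it through the instructions, treating their fractions as transition probabilities. This defines a distribution $Q$ on schedules $\sigma$, where $\sigma_i=1$ if the balance reached after time $u+i$ is in stablecoins. The distribution $Q$ does not depend on $\tau$. Conversions preserve value, so
$$W_{u+b}=W_u\,\mathbb E_{\sigma\sim Q}\,e^{\pm Z}.$$
By (2), some value of $\tau$ gives $W_{u+b}\le e^{\chi(b)}W_u$, and we choose it.

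Within the block, the downward movements of $x$ total $h/2$. Hence $W_t\le e^{h/2}W_u$ throughout the block. ∎

*Proof of Theorem 1(c).* Divide time into consecutive blocks whose lengths alternate between $\lfloor\ell/2\rfloor$ and $\lceil\ell/2\rceil$. Lemma 1 applies to every $\ell$-delayed agent. Each pair of blocks contains a drop of size $h$ and adds $(1+o(1))\kappa_\ell$ to the sum. ∎

## C Agents that attain the bound

### C.1 The calendar agent

Fix a horizon $T$. For the analysis, *freeze* the sequence by setting $x_t=x_1$ for $t<1$ and $x_t=x_T$ for $t>T$. Define the *growth* of an account, or of a group of accounts, with value $V_t$ as
$$g=\ln\frac{V_T\sqrt{p_T}}{V_1\sqrt{p_1}},$$
and put $\varphi(z)=\ln\cosh(z/2)$. Suppose the spread is at most $B$. For accounts that are rebalanced at time 1 and afterwards only rebalanced or left alone, we have four facts.

1. By (1), an account's growth is the sum of $\varphi$ over the changes in $x$ between its successive rebalancings, including the change after the last one. In particular, $g\ge0$.
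2. By concavity of the logarithm, a group's growth is at least the average of its accounts' growths, weighted by their initial shares.
3. We have $\ln(V_T/V_1)\ge g-B/2$.
4. An account worth $V_t$ holds at least $V_t/(1+e^B)$ backing coins. Unbounded wealth therefore implies depletion.

For $\ell\ge3$, let
$$K=\lceil\ell\ln^2\ell\rceil,\qquad\omega_k=\frac1{k^2-1/4},\qquad\Omega=\sum_{k\le K}k\omega_k=(1+o(1))\ln\ell .$$

The *calendar agent* $\mathcal C_\ell$ has one account for each period $1\le k\le K$ and each residue $j$ modulo $k$. This account receives a share $\omega_k/\Omega$ of the endowment. It is rebalanced at time 1 and at all times $t\equiv j\pmod k$. The agent is blind, and facts 1 and 2 give

$$g(\mathcal C_\ell)\ge\frac1\Omega\sum_{k\le K}\omega_k\sum_{t\in\mathbb Z}\varphi\big(D_kx(t)\big).\tag{3}$$

The weights are chosen so that the following identity is exact.

**Lemma 2.** *For a frozen sequence $x$ and finitely supported $\sigma$,*
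$$\sum_{k\ge1}\omega_k\,\langle D_k\mathcal H\sigma,\,D_kx\rangle=\pi\,G(\sigma).$$
*If the spread is at most $B$, the terms with $k>K$ have total absolute value $O(\|\sigma\|_1\ln K/K)$.*

*Proof.* The sequence $d=D_1x$ is finitely supported, and $\widehat{D_kx}=\hat d\,(e^{ik\theta}-1)/(e^{i\theta}-1)$. Parseval's identity gives
$$\langle D_k\mathcal H\sigma,D_kx\rangle=\frac1{2\pi}\int_0^{2\pi}|e^{ik\theta}-1|^2\,\frac{ie^{-i\theta/2}}{e^{-i\theta}-1}\,\hat\sigma\,\overline{\hat d}\,d\theta=-\frac1{2\pi}\int_0^{2\pi}\frac{|e^{ik\theta}-1|^2}{2\sin(\theta/2)}\,\hat\sigma\,\overline{\hat d}\,d\theta .$$

On $[0,2\pi]$ we have the Fourier series $\sin(\theta/2)=\frac2\pi-\frac1\pi\sum_k\omega_k\cos k\theta$. Since $\sum_k\omega_k=2$, it follows that
$$\sum_k\omega_k|e^{ik\theta}-1|^2=2\pi\sin(\theta/2).$$
These terms are nonnegative, so dominated convergence lets us sum under the integral. The result is $-\pi\langle\sigma,d\rangle=\pi G(\sigma)$.

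For the tail, apply $D_k$ to the kernel of $\mathcal H$. The entries with $|t|\le2k$ have total absolute value $O(\ln2k)$, and the others are $O(k/t^2)$. Hence $\|D_k\mathcal H\sigma\|_1=O(\|\sigma\|_1\ln2k)$. Now use $\|D_kx\|_\infty\le B$ and $\sum_{k>K}\omega_k\ln2k=O(\ln K/K)$. ∎

**Lemma 3.** *Let the spread be at most $B$. Suppose some finitely supported $\sigma:\mathbb Z\to[0,1]$ satisfies*
$$G(\sigma)\ge(h-o(1))N,\qquad\|\sigma\|_1\le2\ell N,\qquad\sum_{k\le K}\omega_k\|D_k\sigma\|_2^2\le(2+o(1))N\ln\ell .\tag{4}$$
*Then $g(\mathcal C_\ell)\ge(1-o(1))\kappa_\ell N$.*

*Proof.* We first show that, for $|z|\le B$ and all real $\eta$,
$$\varphi(z)\ge\frac{\eta z}2-\frac{\eta^2}2-(1+B)\eta^4.\tag{5}$$
If $|\eta|\ge1$, the right side is negative. If $|\eta|<1$, apply Jensen's inequality to $\cosh(z/2)=\sum_\pm\frac{1\pm\eta}2\cdot\frac{e^{\pm z/2}}{1\pm\eta}$. This gives
$$\varphi(z)\ge\frac{\eta z}2-\sum_\pm\frac{1\pm\eta}2\ln(1\pm\eta)=\frac{\eta z}2-\sum_{r\ge1}\frac{\eta^{2r}}{2r(2r-1)}\ge\frac{\eta z}2-\frac{\eta^2}2-\eta^4 .$$

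Now let $\lambda=\pi h/(4\ln\ell)$, so that $\lambda^2=\kappa_\ell$. Apply (5) to each term of (3), with $\eta=\lambda D_k\mathcal H\sigma(t)$. Since $|D_k\sigma|\le1$, Appendix A gives
$$\|D_k\mathcal H\sigma\|_2^2=\|D_k\sigma\|_2^2,\qquad\|D_k\mathcal H\sigma\|_4^4=O\big(\|D_k\sigma\|_4^4\big)=O\big(\|D_k\sigma\|_2^2\big).$$
The tail in Lemma 2 is $O(N/\ln\ell)$. Therefore
$$\Omega\,g(\mathcal C_\ell)\ge\frac\lambda2\,(\pi h-o(1))N-\Big(\frac{\lambda^2}2+O(\lambda^4)\Big)(2+o(1))N\ln\ell .$$
As $\lambda\pi h/2=2\lambda^2\ln\ell$, the right side is $(1-o(1))\lambda^2N\ln\ell$. Dividing by $\Omega$ completes the proof. ∎

*Proof of Theorem 1(a).* Let $\sigma^*$ be the indicator of $\bigcup_r[s_r,t_r)$. Then $G(\sigma^*)\ge hN$ and $\|\sigma^*\|_1\le T\le\ell N$. Also
$$\|D_k\sigma^*\|_2^2\le k\|D_1\sigma^*\|_1\le2Nk,\tag{6}$$
so the last sum in (4) is at most $2N\Omega$. Lemma 3 gives
$$g(\mathcal C_\ell)\ge(1-o(1))\kappa_\ell N,\tag{7}$$
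and fact 3 converts this into the stated bound. ∎

### C.2 The delayed agent

The calendar agent may earn little from drops much slower than $K$ steps. Delayed observations suffice to exploit those.

*Proof of Theorem 1(b).* **The agent.** Half of the endowment follows $\mathcal C_\ell$. The other half is divided equally among $2\ell$ accounts, two for each phase $j\in\{1-\ell,\ldots,0\}$.

Let $\xi=(\ln\ell)^{-1/2}$. For phase $j$, consider the samples $y_i=x_{j+i\ell}$ for $i\ge0$, where $y_0=x_1$. Set $i_0=0$, and let $i_{r+1}$ be the first $i>i_r$ with $|y_i-y_{i_r}|\ge\xi$. Call $i_1,i_2,\ldots$ *alarms*.

Both accounts of phase $j$ are rebalanced at time 1. The first is also rebalanced at every sample time. The second is rebalanced at the sample following each alarm. That sample comes $\ell$ steps after the alarm, so the agent is $\ell$-delayed.

Let $A_j$ be the number of alarms of phase $j$ on the frozen sequence, and let $\bar A$ be the average of the $A_j$. Freezing changes nothing up to time $T$, and produces no growth afterwards.

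**Case 1: $\bar A\ge\xi N$.** Fix a phase, and put $z_0=y_0$ and $z_r=y_{i_r+1}$ for $r\ge1$. For $0\le r<A_j$,
$$\xi^2\le3\big[(z_{r+1}-z_r)^2+(z_r-y_{i_r})^2+(z_{r+1}-y_{i_{r+1}})^2\big].$$
Summing over $r$ gives
$$\xi^2A_j\le3\sum_r(z_{r+1}-z_r)^2+6\sum_i(y_{i+1}-y_i)^2 .$$
On $[-B,B]$ we have $z^2=O(\varphi(z))$. By fact 1, the right side is at most a constant times the sum of the two accounts' growths. By fact 2, the second half of the endowment has growth at least $c\,\xi^2\bar A\ge cN(\ln\ell)^{-3/2}$ for some constant $c>0$. This is at least $\kappa_\ell N$ for large $\ell$.

**Case 2: $\bar A<\xi N$.** We verify (4) for a version of $\sigma^*$ with the interiors of long drops removed.

The *cells* of phase $j$ are the intervals $[j+i\ell,\,j+(i+1)\ell)$. Let $\psi^j$ be the indicator of the union of those cells that lie inside a single drop interval $[s_r,t_r)$.

The cells inside one drop, if there are any, run from some sample $i$ to some sample $i'$, and contribute $y_i-y_{i'}$ to $G(\psi^j)$. This contribution is at most $2\xi$ if $(i,i']$ contains no alarm, and at most $B$ otherwise. The ranges $(i,i']$ of different drops are disjoint, so $G(\psi^j)\le2\xi N+BA_j$.

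Let $\psi$ be the average of the $\psi^j$, and let $\sigma=\sigma^*-\psi$. Then $0\le\sigma\le1$ and
$$G(\sigma)\ge\big(h-(2+B)\xi\big)N,$$
which is the first condition in (4).

Writing $S=\bigcup_r\{s_r,\ldots,t_r-\ell\}$, we have
$$\psi(t)=\frac1\ell\,\big|S\cap\{t-\ell+1,\ldots,t\}\big| .$$
Thus $\psi=1$ at all but at most $2\ell$ points of each drop interval, which gives the second condition.

The same formula shows that $\|D_k\psi\|_1\le2Nk$ and $\|D_k\psi\|_\infty\le\mu_k:=\min\{1,k/\ell\}$. By (6) and the triangle inequality,
$$\|D_k\sigma\|_2^2\le2Nk\,(1+\sqrt{\mu_k})^2\le2Nk\,(1+3\sqrt{\mu_k}).$$
Since $\sum_{k\le K}k\omega_k\sqrt{\mu_k}=O(1+\ln(K/\ell))=o(\ln\ell)$, the third condition holds. Lemma 3 now applies to the first half of the endowment.

In either case, one half of the endowment has growth at least $(1-o(1))\kappa_\ell N$. Fact 3 completes the proof. ∎

## D Reserve depletion results

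*Proof of Theorem 2.* Suppose $t-\iota(t)\le\ell_1$ for all $t$. Give a positive share of the endowment to the agent of Theorem 1(b) for each $\ell\ge\max\{\ell_1,3\}$. The combined agent has schedule $\iota$.

A bounded non-convergent sequence has infinitely many drops of some size $h$, and spread at most some $B\ge h$. Any share with $\ell\ge\ell_0(h,B,1/2)$ therefore has unbounded wealth. Depletion follows from fact 4.

Conversely, suppose $t-\iota(t)$ is unbounded. Choose $h>0$ with $e^hn_0<n_0+R_0$, and lengths $b_i\ge b_0$ with $\sum_i\chi(b_i)\le h/2$. Let block $i$ be $(t-b_i,t]$, where $t-\iota(t)\ge b_i$ and $t$ is large enough that the block follows its predecessor.

As $\iota$ is nondecreasing, the instructions in this block depend only on earlier prices. For any agent with schedule $\iota$, Lemma 1 gives a bounded non-convergent sequence on which $n_t\le W_t\le e^hn_0<n_0+R_0$ for all $t$. ∎

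*Proof of Theorem 3(a).* Let $v_0=1$ and $v_j=2^{2^j}$ for $j\ge1$. At time $v_j$, the agent pools its holdings and starts afresh as the calendar agent with $\ell=v_{j+1}$. One instruction performs the pooling, division and rebalancing, and the agent is blind.

Let $N_j$ be the largest number of drops of size $h$ within the epoch $[v_j,v_{j+1}]$. Growth is additive over epochs and nonnegative in each. By (7), epoch $j$ contributes at least $cN_j4^{-j}$ for all large $j$, where $c>0$. By facts 3 and 4, it suffices to show that $\sum_jN_j4^{-j}=\infty$.

Suppose this sum is finite. Let $\nu_j$ be the largest number of drops by time $v_{j+1}$. At most one drop straddles each epoch boundary, so $\nu_j\le\sum_{i\le j}(N_i+1)$. Hence
$$\sum_j\nu_j4^{-j}\le\frac43\sum_i(N_i+1)4^{-i}<\infty .$$
Discard the finitely many $N$ whose deadline is missed or is at most $v_1$. At most $\nu_j$ of the remaining deadlines lie in $(v_j,v_{j+1}]$, and each of these has $1/\ln^2T_N\le4^{-j}/\ln^22$. So $\sum_N1/\ln^2T_N<\infty$, a contradiction. ∎

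*Proof of Theorem 3(b).* Use consecutive pairs of blocks, where both blocks of the $N$th pair have length $b_N=\max\{b,\lceil\sqrt{T_N}\rceil\}$. We have
$$\chi(b_N)=O\big(\min\{1/\ln^2b,\ 1/\ln^2T_N\}\big).$$
By dominated convergence, we can fix $b\ge b_0$ so large that $2\sum_N\chi(b_N)\le h/2$. Lemma 1 then gives a sequence with $W_t\le e^hn_0$ for all $t$, and with $N$ drops by time $2Nb_N$ for every $N$.

The terms $1/\ln^2T_N$ are nonincreasing and summable, so $N=o(\ln^2T_N)$. Thus $2Nb_N\le T_N$ for all large $N$. ∎

## E Proof of the result with fees

*Proof of Theorem 4(a).* The agent gives a positive share to one account for each choice of a holding time $k\ge1$, a residue $j$ modulo $k+1$, a fraction $\eta\in\{1/2,1/3,\ldots\}$, and a *home* currency. At time 1, each account is placed entirely in its home currency. At each $t\ge2$ with $t\equiv j\pmod{k+1}$, the account converts a fraction $\eta$ of its balance. At time $t+k$, it converts the proceeds back.

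Such a round trip multiplies the home balance by $1+\eta z$, where
$$z=\frac\beta\alpha\,e^{\pm(x_t-x_{t+k})}-1\in(-1,e^B]$$
and the sign depends on the home currency.

Fix $k$ and $\eta$, and add the log-returns of the corresponding $2(k+1)$ accounts over all trips starting by time $T$. Since $\ln(1+v)\ge v-v^2$ for $v\ge-1/2$, the total is at least
$$2\eta\sum_{t=2}^T\Big(\frac\beta\alpha\cosh(x_{t+k}-x_t)-1-\eta e^{2B}\Big).$$
If $\Gamma>\alpha/\beta$, this is unbounded above for some $k$ and some small $\eta$. One of these finitely many accounts therefore has an unbounded home balance.

If its home is the backing coin, then $n_t$ is unbounded. Otherwise, each trip begins by redeeming a fraction $\eta$ of its stablecoins for at least $\beta/\sup_tp_t$ coins each, so $n_t$ is again unbounded.

For bounded i.i.d. prices, apply the strong law of large numbers to odd and even $t$ separately. It gives $\Gamma\ge\mathbb E\cosh(x_2-x_1)=\mathbb E[p]\,\mathbb E[1/p]$ almost surely. ∎

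*Proof of Theorem 4(b).* Let $\rho=\beta\,\mathbb E[1/p]$ and $X_t=n_t+\rho m_t$. At time $t$, a 1-delayed agent tenders $u$ backing coins and $v$ stablecoins, where $u,v\ge0$ are determined by $p_1,\ldots,p_{t-1}$. Then
$$X_t-X_{t-1}=u\Big(\frac{\rho p_t}\alpha-1\Big)+v\Big(\frac\beta{p_t}-\rho\Big).$$
The first term has nonpositive conditional mean by hypothesis, and the second has conditional mean zero. So $X$ is a nonnegative supermartingale with $X_0=n_0$.

Ville's inequality [Ville, 1939] states that such a process ever reaches a level $c>0$ with probability at most $X_0/c$. Depletion requires $X_t\ge n_t\ge n_0+R_0$, which gives the bound. ∎
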